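# A Short Proof of the Fast Rate of Some Stochastic Optimization Algorithms

Claude

*Autonomous unpublished manuscript*

## Abstract

Qu, Xu and Ong (2016) showed that Online Proximal Gradient converges at the rate $O(\ln T/T)$ with high probability when the expected loss is locally strongly convex. We give a short proof from first principles. It bounds the sum of the linearized losses once from above and once from below, and adds the two inequalities. No variance estimate, bound on the loss, Bernstein or Freedman inequality, or peeling argument is needed. The resulting bound has explicit constants and is stronger than the original. The same argument applies to Regularized Dual Averaging and OPG-ADMM.

## 1. Introduction

Stochastic first-order methods read one sample per step, which makes them natural for large regularized learning problems. Three standard examples are Online Proximal Gradient (OPG; Duchi et al., 2010), Regularized Dual Averaging (RDA; Xiao, 2009) and OPG-ADMM (Ouyang et al., 2013; Suzuki, 2013). Their logarithmic regret bounds require each regularized sample loss to be strongly convex, which fails for Lasso and logistic regression. Qu et al. (2016) proved that curvature of the *expected* loss at the optimum suffices for the rate $O(\ln T/T)$.

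Their main theorem concerns OPG. Its proof follows Kakade & Tewari (2009) and has four parts: a regret bound, a conditional variance bound, Freedman's inequality with peeling over the variance, and the solution of an implicit inequality for the cumulative error.

This paper keeps a short form of the first part and replaces the other three by one Taylor expansion and Markov's inequality. The point is to work with the linearized loss $\langle g_t,w_t-w^*\rangle$. Its absolute value is at most $L\|w_t-w^*\|$, a number determined before the sample is drawn. The noise therefore costs a small multiple of $\sum_t\|w_t-w^*\|^2$. The regret costs another such multiple, and local strong convexity pays for both. Sections 2 and 3 contain the whole proof. Sections 4 and 5 treat the other two algorithms and are not needed for the main theorem.

We end the introduction with the closest earlier work. None of our individual tools is new.

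- Lemma 1 is the usual proximal estimate (Duchi et al., 2010) with the telescoping of Hazan et al. (2007). Charging its remainder to the expected loss is the idea of Qu et al.
- Lemma 2 is the exponential moment argument of Hoeffding (1963) and Azuma (1967), written out in full.
- Cancelling martingale fluctuations against curvature appears in Wintenberger (2017) and van der Hoeven et al. (2022; 2023). The latter use a martingale Bernstein inequality at a fixed parameter. Inserting that inequality into the proof of Qu et al. is the simplest earlier route to the theorem that we know. It avoids peeling, but still needs a variance bound, a uniform bound on the increments, and a parameter compatible with both. Our proof needs none of these.
- For strongly convex SGD, Zhu (2013) and Harvey et al. (2019) apply Hoeffding's lemma to the linearized noise, as we do. Zhu then runs a backward induction with five coefficient sequences. Harvey et al. unroll a recursion for the distances and invoke a generalized Freedman inequality, obtaining $O(1/T)$ for a weighted average.
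- Liu et al. (2023), Chen et al. (2025) and van Parys (2026) use exponential supermartingales with time-varying weights, under other assumptions. Here one constant weight is enough.

Our contribution is to show that these few classical steps suffice for the full theorem.

## 2. Problem setup and notations

The problem is
$$\min_{w\in\Omega}\;G(w):=F(w)+r(w),\qquad F(w):=E_zf(w,z),\tag{1}$$
where $F$ and $r$ are finite on $\Omega$. Let $w^*$ be a minimizer. The samples $z_1,z_2,\dots$ are independent copies of $z$, and the iterate $w_t\in\Omega$ is a function of $z_1,\dots,z_{t-1}$. We write $E_{t-1}$ for expectation given those samples, and $g_t$ for the subgradient of $f(\cdot,z_t)$ at $w_t$ used by the algorithm. Norms are Euclidean. As usual, selections are measurable and the minima that appear are attained.

**Assumption 1.**

- The set $\Omega$ and the functions $f(\cdot,z)$ and $r$ are convex.
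- For some $L>0$, almost surely $\|g_t\|\le L$ for all $t$.
- For some $\beta>0$ and all $w\in\Omega$,
$$F(w)-F(w^*)\ge\langle\nabla F(w^*),w-w^*\rangle+\tfrac\beta2\|w-w^*\|^2.\tag{2}$$

These are the hypotheses of Qu et al., without their bounds on $\Omega$ and on $f$.

Recall the first-order optimality condition. If $v$ minimizes $q+p$ over a convex set, with $q$ differentiable at $v$ and $p$ convex, then every $w$ in the set satisfies
$$\langle\nabla q(v),w-v\rangle+p(w)-p(v)\ge0.\tag{3}$$
To see this, compare $v$ with $v+s(w-v)$, divide by $s$, and let $s\downarrow0$. We use two consequences.

1. Taking $q=F$ and $p=r$, and adding (2), gives
$$G(w)-G(w^*)\ge\tfrac\beta2\|w-w^*\|^2.\tag{4}$$
The main theorem uses (2) only through (4).

2. If $v$ minimizes $\phi$ over $\Omega$ and $\phi-c\|\cdot\|^2$ is convex, taking $q=c\|\cdot-v\|^2$ and $p=\phi-q$ gives
$$\phi(w)\ge\phi(v)+c\|w-v\|^2.\tag{5}$$

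Unmarked sums run over $t=1,\dots,T$. We put $\bar w_T=\frac1T\sum w_t$ and
$$u_t=w_t-w^*,\qquad \ell_t=\langle g_t,u_t\rangle,\qquad S=\sum\|u_t\|^2 .$$

## 3. Online Proximal Gradient

From a fixed point $w_1\in\Omega$, OPG computes
$$w_{t+1}=\arg\min_{w\in\Omega}\ \tfrac12\|w-w_t\|^2+\eta_t\langle g_t,w\rangle+\eta_t r(w)$$
and returns $\bar w_T$.

### 3.1. Stochastic Convergence Result of OPG

**Theorem 1.** *Let Assumption 1 hold, let $\eta_t=2/(\beta t)$, and put $r_0=r(w_1)-\min_\Omega r$. For every $T\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$,*
$$G(\bar w_T)-G(w^*)\le\frac{4L^2(1+\ln T)+16L^2\ln(1/\delta)}{\beta T}+\frac{4r_0}{T}.\tag{6}$$

Theorem 1 of Qu et al. assumes also that $f$ is bounded by $B$. It gives, with probability at least $1-4\delta\ln T$ and universal constants $C_1,C_2$, the bound
$$\frac{C_1L^2\ln T}{\beta T}+\frac{C_2L^2}{\beta T}\sqrt{\ln(1/\delta)\ln T}+2\max\Big(\frac{16L^2}{\beta},6B\Big)\frac{\ln(1/\delta)}{T}.\tag{7}$$
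That statement is meant for $T\ge2$, where $4(1+\ln T)\le10\ln T$ and $\delta\le4\delta\ln T$. With the usual start at a minimizer of $r$ we have $r_0=0$. Hence (6) implies (7) with $C_1=10$ and $C_2=0$.

For other starting points, a term of order $r_0/T$ is necessary. It appears as $r(w_1)$ in Lemma 1 of Qu et al., who then absorb it into a constant. To see that it cannot be dropped, take $\Omega=[0,1]$, $f(w,z)=w^2/2$, $r(w)=Mw$ and $w_1=1$. Then $L=\beta=B=1$ are valid for every $M>0$. But $\bar w_T\ge1/T$, so the error is at least $M/T=r_0/T$.

### 3.2. Roadmap of the proof

The update rule bounds $\sum\ell_t$ from above at a cost of $\frac\beta4S$. The randomness of the samples bounds it from below at a cost of $\frac\beta8S$. By (4), the cumulative error is at least $\frac\beta2S$, which covers both costs.

**Lemma 1.** *In the setting of Theorem 1, almost surely*
$$\sum\big[\ell_t+r(w_t)-r(w^*)\big]\le\frac\beta4S+\frac{L^2}{\beta}(1+\ln T)+r_0.\tag{8}$$

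*Proof.* The point $w_{t+1}$ minimizes
$$\phi(w)=\langle g_t,w-w_t\rangle+\tfrac{\beta t}4\|w-w_t\|^2+r(w).$$
By completing the square, the first two terms add up to at least $-L^2/(\beta t)$. So (5) gives
$$-\ell_t+\tfrac{\beta t}4\|u_t\|^2+r(w^*)=\phi(w^*)\ge r(w_{t+1})-\tfrac{L^2}{\beta t}+\tfrac{\beta t}4\|u_{t+1}\|^2 .$$
Sum over $t$, and use $\sum 1/t\le1+\ln T$ together with
$$\sum t\big(\|u_t\|^2-\|u_{t+1}\|^2\big)=S-T\|u_{T+1}\|^2,\qquad \sum r(w_t)\le r_0+\sum r(w_{t+1}).\qquad\square$$

The second lemma does not depend on the update rule.

**Lemma 2.** *Under Assumption 1, with probability at least $1-\delta$,*
$$\sum\big[F(w_t)-F(w^*)-\ell_t\big]\le\frac\beta8S+\frac{4L^2}{\beta}\ln\frac1\delta.\tag{9}$$

*Proof.* Given $z_1,\dots,z_{t-1}$, the vector $u_t$ is fixed and $|\ell_t|\le L\|u_t\|$. Convexity gives $\ell_t\ge f(w_t,z_t)-f(w^*,z_t)$. Thus the smooth function $k(\theta)=\ln E_{t-1}e^{-\theta\ell_t}$ satisfies
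$$k(0)=0,\qquad k'(0)\le F(w^*)-F(w_t),\qquad k''(\theta)\le\frac{E_{t-1}[\ell_t^2e^{-\theta\ell_t}]}{E_{t-1}[e^{-\theta\ell_t}]}\le L^2\|u_t\|^2 .$$
Take $\theta=\beta/(4L^2)$, so that $\theta L^2/2=\beta/8$. Taylor's formula for $k$ then gives
$$E_{t-1}e^{\theta X_t}\le1,\qquad\text{where } X_t=F(w_t)-F(w^*)-\ell_t-\tfrac\beta8\|u_t\|^2 .$$
Integrating out $z_T,\dots,z_1$ in turn yields $Ee^{\theta\sum X_t}\le1$. By Markov's inequality, $\sum X_t\le\theta^{-1}\ln(1/\delta)$ with probability at least $1-\delta$. $\square$

*Proof of Theorem 1.* Let $\Delta=\sum[G(w_t)-G(w^*)]$. Adding (8) and (9) gives
$$\Delta\le\frac{3\beta}8S+\frac{L^2}{\beta}\Big(1+\ln T+4\ln\frac1\delta\Big)+r_0 .$$
By (4), $\frac{3\beta}8S\le\frac34\Delta$. By convexity, $G(\bar w_T)-G(w^*)\le\Delta/T$. Together these give (6). $\square$

## 4. Regularized Dual Averaging method

Let $h$ be convex, and let $w_1$ minimize both $h$ and $r$ over $\Omega$, with the normalization $h(w_1)=0$. Put $\beta_t=\frac\beta4(1+\ln t)$. In the variant of RDA introduced by Qu et al., $w_{t+1}$ minimizes over $\Omega$ the function
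$$\Psi_t(w)=\sum_{s=1}^t\Big[\langle g_s,w-w_s\rangle+\tfrac\beta4\|w-w_s\|^2+r(w)\Big]+\beta_th(w).$$
Only Lemma 1 has to be replaced. We use the standard follow-the-leader argument.

**Lemma 3.** *Under Assumption 1, these iterates satisfy (8) with $\beta_Th(w^*)$ in place of $r_0$.*

*Proof.* Set $\Psi_0=0$ and $d=w_{t+1}-w_t$. Apply (5) to $\Psi_{t-1}$ with $c=\beta(t-1)/4$. Since $h\ge0$ and $\beta_t$ is positive and increasing,
$$\Psi_t(w_{t+1})-\Psi_{t-1}(w_t)\ge\langle g_t,d\rangle+\tfrac{\beta t}4\|d\|^2+r(w_{t+1})\ge r(w_{t+1})-\tfrac{L^2}{\beta t}.$$
Summing, and using $r(w_1)\le r(w_{T+1})$, we obtain
$$\sum r(w_t)-\tfrac{L^2}\beta(1+\ln T)\le\Psi_T(w_{T+1})\le\Psi_T(w^*)=-\sum\ell_t+\tfrac\beta4S+Tr(w^*)+\beta_Th(w^*).\qquad\square$$

**Theorem 2.** *Under Assumption 1, with probability at least $1-\delta$, this method satisfies*
$$G(\bar w_T)-G(w^*)\le\Big(\frac{4L^2}\beta+\beta h(w^*)\Big)\frac{1+\ln T}T+\frac{16L^2\ln(1/\delta)}{\beta T}.$$

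*Proof.* Repeat the proof of Theorem 1 with Lemma 3 in place of Lemma 1. $\square$

This implies Theorem 2 of Qu et al.

## 5. OPG-ADMM

The task is now to minimize $F(x)+\psi(y)$ over $x\in\mathcal X$ and $y\in\mathcal Y$, subject to $Ax+By=b$. Both sets are compact and convex, $\mathcal X$ has diameter at most $D$, and $\psi$ is convex and $L_\psi$-Lipschitz. In this section $B$ denotes an invertible matrix.

Put $y(x)=B^{-1}(b-Ax)$. The output is $(\bar x_T,y(\bar x_T))$. We assume $y(\mathcal X)\subseteq\mathcal Y$, which makes this output feasible; Qu et al. do not state this condition explicitly. The problem is then (1) with $\Omega=\mathcal X$, $w=x$ and $r(x)=\psi(y(x))$.

Let $\rho>0$, $\eta_t=2\gamma/(\beta t)$ and $M_t=\gamma I-\eta_t\rho A^\top A$, with parameters chosen so that $M_t\succeq I$. Write $\|x\|_M^2=\langle Mx,x\rangle$ and
$$Q_t(x,y)=-\langle\lambda_t,Ax+By-b\rangle+\tfrac\rho2\|Ax+By-b\|^2.$$
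Starting from $x_1\in\mathcal X$, $y_1=y(x_1)$ and $\lambda_1=0$, the updates are
$$\begin{aligned}
x_{t+1}&=\arg\min_{x\in\mathcal X}\ \langle g_t,x\rangle+Q_t(x,y_t)+\tfrac1{2\eta_t}\|x-x_t\|_{M_t}^2,\\
y_{t+1}&=\arg\min_{y\in\mathcal Y}\ \psi(y)+Q_t(x_{t+1},y),\\
\lambda_{t+1}&=\lambda_t-\rho(Ax_{t+1}+By_{t+1}-b).
\end{aligned}$$
The next lemma is a form of the usual ADMM energy estimate (Ouyang et al., 2013; Suzuki, 2013). Put $\kappa=L_\psi\|B^{-1}\|$ and $c_0=\kappa^2/(2\rho)+\kappa\|A\|D$.

**Lemma 4.** *Under Assumption 1 and the conditions above, almost surely*
$$\sum\ell_t+T\big[r(\bar x_T)-r(x^*)\big]\le\frac\beta4S+\frac{\gamma L^2}\beta(1+\ln T)+c_0 .$$

*Proof.* Let $y^*=y(x^*)$, $v_t=B(y_t-y^*)$ and $e=Au_{t+1}+v_{t+1}=(\lambda_t-\lambda_{t+1})/\rho$. Apply (3) to the two minimizations, at $x^*$ and $y^*$, and add:
$$\langle g_t,u_{t+1}\rangle+\psi(y_{t+1})-\psi(y^*)\le\langle\lambda_{t+1},e\rangle+\rho\langle v_{t+1}-v_t,Au_{t+1}\rangle+\tfrac1{\eta_t}\langle M_t(u_t-u_{t+1}),u_{t+1}\rangle.$$
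The three terms on the right are, respectively,
$$\begin{gathered}
\tfrac1{2\rho}\big(\|\lambda_t\|^2-\|\lambda_{t+1}\|^2\big)-\tfrac\rho2\|e\|^2,\\
\tfrac\rho2\big(\|e\|^2-\|Au_{t+1}+v_t\|^2+\|v_t\|^2-\|v_{t+1}\|^2\big),\\
\tfrac1{2\eta_t}\big(\|u_t\|_{M_t}^2-\|u_{t+1}\|_{M_t}^2-\|u_t-u_{t+1}\|_{M_t}^2\big).
\end{gathered}$$
Since $M_t\succeq I$, we have $\langle g_t,u_t-u_{t+1}\rangle\le\frac{\eta_t}2L^2+\frac1{2\eta_t}\|u_t-u_{t+1}\|_{M_t}^2$. Also $\frac1{2\eta_t}M_t=\frac{\beta t}4I-\frac\rho2A^\top A$. With $P_t=\frac1{2\rho}\|\lambda_t\|^2+\frac\rho2(\|v_t\|^2-\|Au_t\|^2)$, it follows that
$$\ell_t+\psi(y_{t+1})-\psi(y^*)\le P_t-P_{t+1}+\tfrac{\beta t}4\big(\|u_t\|^2-\|u_{t+1}\|^2\big)+\tfrac{\gamma L^2}{\beta t}.$$
The initialization gives $P_1=0$, and $M_T\succeq0$ gives $P_{T+1}+\frac{\beta T}4\|u_{T+1}\|^2\ge\frac1{2\rho}\|\lambda_{T+1}\|^2$. Therefore
$$\sum\big[\ell_t+\psi(y_{t+1})-\psi(y^*)\big]\le\tfrac\beta4S+\tfrac{\gamma L^2}\beta(1+\ln T)-\tfrac1{2\rho}\|\lambda_{T+1}\|^2.\tag{10}$$
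Finally, $B\sum[y_{t+1}-y(x_t)]=A(x_1-x_{T+1})-\lambda_{T+1}/\rho$. Since $y(\cdot)$ is affine and $\psi$ is convex and Lipschitz,
$$Tr(\bar x_T)-\sum\psi(y_{t+1})\le\kappa\|A\|D+\tfrac\kappa\rho\|\lambda_{T+1}\|\le c_0+\tfrac1{2\rho}\|\lambda_{T+1}\|^2 .$$
Add this to (10). $\square$

**Theorem 3.** *In the setting of Lemma 4, with probability at least $1-\delta$,*
$$G(\bar x_T)-G(x^*)\le\frac{4\gamma L^2(1+\ln T)+16L^2\ln(1/\delta)}{\beta T}+\frac{4c_0}T .$$

*Proof.* Let $\Delta=\sum[F(x_t)-F(x^*)]+T[r(\bar x_T)-r(x^*)]$. Sum (2) over the iterates and apply (3) with $q=F$, $p=r$ and $w=\bar x_T$. This gives $\Delta\ge\frac\beta2S$. Convexity of $F$ gives $G(\bar x_T)-G(x^*)\le\Delta/T$. Now add Lemmas 2 and 4 and conclude as in Theorem 1. $\square$

## 6. Conclusion

The main theorem of Qu, Xu and Ong follows from one proximal inequality and one exponential moment. Their costs, $\frac\beta4S$ and $\frac\beta8S$, together fall below the $\frac\beta2S$ supplied by local strong convexity. The shorter proof also removes the bound on the loss, the cross term in (7), and the factor $4\ln T$ in the failure probability. To treat another algorithm in this way, only the deterministic lemma has to be changed.
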